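# THE LIMITS OF INDEX RULES FOR THREE INDEXABLE FAMILIES OF RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2006 Glazebrook, Ruiz-Hernandez and Kirkbride proved that three families of discounted restless bandits are indexable. We ask how much can be gained, in the worst case, by replacing Whittle's index with any other function of a single project and its state. Idling is allowed and the discount rate is $\beta$. For bandits with switching costs and one server, Whittle's heuristic guarantees exactly the fraction $1-\beta^2$ of the optimal net reward. If $\beta^3+\beta\ge1$, the best guarantee of any index is exactly the positive root of $\beta\rho^2+(1-\beta)\rho=1-\beta^2$. It is attained by scaling down the Whittle indices of passive projects. For any number of servers these two guarantees are asymptotic to $2(1-\beta)$ and $\sqrt{2(1-\beta)}$ as $\beta\to1$, while the best guarantee of a randomly chosen index has order $1/\log\{1/(1-\beta)\}$. For machine maintenance, no index has a bounded cost ratio. For reward depletion with costly replenishment and one server, Whittle's guarantee is $1-\beta^2/(1-\beta)$, and the best possible is $1-\beta^2$ when $\beta^2+\beta\ge1$.

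*Keywords:* Gittins index; index rule; machine maintenance; restless bandit; switching cost; worst-case analysis

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90B36; 68W25

## 1. Introduction

The appeal of the theorem of Gittins (1979) is that each project can be calibrated without reference to its competitors. Whittle (1988) kept this feature when he extended the index to restless projects, at the price of optimality. Much later work has concerned the existence and computation of his index; see Akbarzadeh and Mahajan (2022) and Gast *et al.* (2022).

Glazebrook, Ruiz-Hernandez and Kirkbride (2006), henceforth GRK, established indexability for models of machine maintenance, of scheduling with switching costs, and of reward depletion and replenishment. In their experiments on the first two models, the reported losses of Whittle's heuristic were all below 2%. This leaves open what the heuristic can guarantee on these families, and whether a different index could guarantee more. We compare it with *all* index rules. Our main result identifies a best index rule for switching costs and finds its guarantee exactly. That rule is not Whittle's, but it is just as easy to compute.

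Section 2 defines index rules and their guarantees. Section 3 shows that every index rule has an unbounded cost ratio for machine maintenance, even when machines age deterministically. The examples are pinwheel problems in the sense of Holte *et al.* (1989).

Section 4 treats switching costs. Here Whittle's heuristic extends that of Asawa and Teneketzis (1996), which was studied computationally by Niño-Mora (2008). Banks and Sundaram (1994) proved that no index is always optimal. Theorem 3 gives the exact size of this failure for one server and $\beta\ge0.6823\ldots$. The same limit holds for Bayesian bandits with two-point priors and a common switching cost. We then obtain the sharp asymptotic constant for any number of servers, and the sharp order for randomised rules.

The closest positive results concern other criteria. Li and Liu (2021) proved that an index policy is within a constant factor of optimal for an undiscounted cost problem with a constant switching cost. Our results show that this has no counterpart for discounted net reward. Guha and Munagala (2013) obtained constant factors under switching budgets, using policies that are computed from all projects jointly. On the negative side, Ghosh *et al.* (2022) gave indexable examples, with projects that are lost when passive, in which Whittle's heuristic earns a fraction of order $1-\beta$. Gore and Kalyanakrishnan (2026) studied the limits of local indices for regret.

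Our analysis uses the prevailing charges of Weber (1992). We also borrow two devices from online algorithms: pre-empting only for a multiplicative improvement (Woeginger (1994)), and rounding to a random geometric grid (Ashwinkumar and Kleinberg (2009)).

Section 5 closes the paper with the depletion model, for which GRK reported no experiments. There Whittle's heuristic can lose many times what the optimal policy earns.

## 2. Index rules and their guarantees

Fix $\beta\in(0,1)$ and write $\varepsilon=1-\beta$. A *problem* has the following features.

(i) There are finitely many labelled bandits, with countable state spaces, bounded rewards or costs, and given initial states. They evolve independently.

(ii) At each time $t\in\mathbb N$, at most $M$ bandits receive the active action $a$ and the others receive the passive action $b$. Thus the $M$ servers may idle, as in Section 3.4 of GRK.

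(iii) The criterion is expected total discounted reward, net of all costs, except in Model 1, where it is cost. Its optimal value is $V^{\rm opt}$.

**Definition 1.** An *index rule* $I$ assigns to each bandit a real function on its state space. This function may depend on the bandit's own data, on $\beta$ and on $M$, but on nothing else. At each time the corresponding heuristic activates bandits of nonnegative index, in decreasing order of index, until $M$ are active or none remains. Ties favour the lower label. The value of the heuristic is $V^I$. A *randomised index rule* is an index rule drawn at time 0 from a distribution that does not depend on the problem, and $V^I$ is then averaged over the draw.

**Definition 2.** The *guarantee* $\Gamma_M(I)$ of a rule on a reward-based model is the infimum of $V^I/V^{\rm opt}$ over all $M$-server problems of that model with $V^{\rm opt}>0$.

The following observation carries our examples over to any number of servers.

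**Lemma 1.** *Take a one-server problem with deterministic bandits and fixed index functions. Replace each bandit by $M$ consecutively labelled copies and provide $M$ servers. Then the value of the heuristic is multiplied by $M$, and the new optimum is at least as good as $M$ times the old one.*

*Proof.* By induction on time, the copies of a bandit share a state and are activated exactly when the original would be. Any other one-server schedule can be copied in the same way. ∎

## 3. Model 1: machine maintenance

We need only a small subclass of GRK's monotone models. A machine of lifetime $d$ has states $0,\dots,d$. The passive action in state $x$ costs $C(x)$ and leads to state $\min(x+1,d)$. The active action costs $D+C(0)$ and leads to state 1.

**Theorem 1.** (No bounded ratio.) *Fix $\beta$, $M$ and $D\ge0$. For every index rule, randomised or not, the cost ratio $V^I/V^{\rm opt}$ is unbounded over problems with at most $4M$ such machines and increasing convex costs $C$.*

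*Proof.* By Lemma 1 we may take $M=1$. Let $C(x)=x$ for $x<d$ and $C(d)=K\ge6$. A machine starting in state $x$ avoids the cost $K$ exactly when it is maintained by time $d-x$ and at intervals of at most $d$ thereafter. Let $E_1,E_2,E_3$ have $(d,x)=(3,2),(6,4),(6,3)$, respectively, so that $E_j$ has first deadline $j$. Primes denote copies.

The first problem consists of $E_2,E_1,E_1'$, labelled in that order. The cyclic schedule $E_1,E_1',E_2$ avoids $K$. A schedule which begins with $E_2$ or with idleness pays $K$ at time 1.

The second problem consists of $E_1,E_2,E_2',E_3$. The cyclic schedule $E_2,E_1,E_2',E_3,E_1,\text{idle}$ avoids $K$. Suppose that a schedule serves neither $E_2$ nor $E_2'$ at time 0 and avoids $K$ up to time 2. It must serve these two machines at times 1 and 2, and hence $E_1$ at time 0. Both $E_1$ and $E_3$ are then due at time 3, and $K$ is paid.

Both optimal costs are at most $(D+20)/\varepsilon$. If the initial index of $E_2$ is at least that of $E_1$, the heuristic costs at least $\beta^3K$ on the first problem. Otherwise it does so on the second. For a randomised rule, one of these cases has probability at least $\frac12$. Now let $K\to\infty$. ∎

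## 4. Model 2: stochastic scheduling with switching costs

A bandit is now specified as follows.

I. Its state is $(a,x)$ or $(b,x)$, where $x\in\Omega$ and the first coordinate records the previous action. Every bandit starts in a state of the form $(b,x)$.

II. An active bandit earns expected reward $R(x)$, and $x$ moves according to a Markov law $P$. A passive bandit earns nothing and $x$ is unchanged.

III. Activation in state $(b,x)$ incurs the set-up cost $S(x)\ge0$.

We allow $R$ to take either sign, so tear-down costs are covered through the transformation in Section 4.2 of GRK. A *visit* is a maximal interval during which a bandit is active. Let $Y_0=x,Y_1,\dots$ be a chain with law $P$. Theorem 6 of GRK gives the Whittle indices as

$$
W(a,x)=\sup_{\tau\ge1}\frac{\mathrm E\sum_{n<\tau}\beta^nR(Y_n)}{\mathrm E\sum_{n<\tau}\beta^n},\qquad
W(b,x)=\sup_{\tau\ge1}\frac{\mathrm E\sum_{n<\tau}\beta^nR(Y_n)-S(x)}{\mathrm E\sum_{n<\tau}\beta^n},
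\tag{1}
$$

where $\tau$ ranges over stopping times. In particular, $W(b,x)\le W(a,x)$.

Put $r_0=R(x)-S(x)$ and $r_n=R(Y_n)$ for $n\ge1$. The *charges* from state $x$ are

$$c_0=W(b,x),\qquad c_n=\min\{c_{n-1},W(a,Y_n)\}.$$

The next lemma is the argument of Weber (1992), which we include for completeness.

**Lemma 2.** *Suppose that a nonanticipating policy plays the bandit at successive times $t_0,t_1,\dots$, where $t_n=\infty$ if the play never occurs. Then*

$$\mathrm E\sum_n\beta^{t_n}r_n\le \mathrm E\sum_n\beta^{t_n}c_n .$$

*Equality holds if the plays form a single visit whose length $\tau$ satisfies $W(a,Y_\tau)\le c_{\tau-1}$ whenever $\tau<\infty$.*

*Proof.* Let $F(y,\lambda)=\sup_{\tau\ge0}\mathrm E_y\sum_{n<\tau}\beta^n\{R(Y_n)-\lambda\}$. This is nonnegative and vanishes if $W(a,y)\le\lambda$. It satisfies $F=R-\lambda+\beta PF$ at $y$ if $W(a,y)\ge\lambda$. Put $Z_0=0$ and $Z_n=F(Y_n,c_n)=F(Y_n,c_{n-1})$ for $n\ge1$. Then

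$$r_n-c_n=Z_n-\beta\,\mathrm E[Z_{n+1}\mid Y_0,\dots,Y_n],$$

the case $n=0$ following from (1). Summation gives

$$\mathrm E\sum_n\beta^{t_n}(r_n-c_n)=-\mathrm E\sum_{n\ge1}(\beta^{t_{n-1}+1}-\beta^{t_n})Z_n\le0 .$$

For a single visit only the term $n=\tau$ can be nonzero, and $Z_\tau=0$ under the stated condition. ∎

Draw the path of each bandit in advance, and let $c_{i,n}$ be the charges of bandit $i$ from its initial state. We say that a policy *collects* $c_{i,n}$ at its $(n+1)$th play of $i$. Let $t_{i,n}$ be the time of this play under an optimal policy. Waiving all set-up costs but the first for each bandit, we obtain

$$V^{\rm opt}\le \mathrm E\sum_{i,n}\beta^{t_{i,n}}c_{i,n}.\tag{2}$$

We now introduce rules which are more reluctant to switch than Whittle's.

**Definition 3.** Let $h$ be nondecreasing, with $h(w)=w$ for $w\le0$ and $0<h(w)\le w$ for $w>0$. The *rule shaded by $h$* has indices

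$$I(a,x)=W(a,x),\qquad I(b,x)=h(W(b,x)).$$

For $0<\kappa\le1$, the *scaled rule* $I_\kappa$ has $h(w)=\kappa w$ for $w>0$. Whittle's rule is $I_1$.

Under a shaded rule, let $\theta_t$ be the maximum of 0 and the indices of the bandits not selected at time $t$. A bandit keeps its server throughout a visit. A *slot* $(k,t)$ consists of a server and a time. It is *fresh* if server $k$ idles or begins a visit at time $t$. Let $v_{k,t}$ be the current charge of the bandit in the slot, computed from the state in which its current visit began. Put $v_{k,t}=0$ in idle slots, and write $L=\sum_{k,t}\beta^tv_{k,t}$.

**Lemma 3.** *For any shaded rule and any $M$:*

(a) *$\theta_t$ is nonincreasing;*

(b) *$v_{k,t}\ge\theta_t$ in every slot, and $h(v_{k,t})\ge\theta_t$ in every fresh slot;*

(c) *$V^I=\mathrm EL$.*

*Proof.* Since $I(b,x)\le I(a,x)$, a bandit not selected at time $t$ has index at most $\theta_t$ at time $t+1$. At most $M$ bandits can then have a larger index, and all of these are selected. This proves (a).

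A server idles only when $\theta_t=0$, and a bandit selected at time $t$ has index at least $\theta_t$. This gives the assertion about fresh slots. In an occupied slot, $v_{k,t}$ is a minimum of quantities each of which is at least $\theta_u$ for some $u\le t$. So the rest of (b) follows from (a).

If server $k$ leaves a bandit in state $x$ at time $t$, then $W(a,x)\le\theta_t\le\theta_{t-1}\le v_{k,t-1}$. The equality case of Lemma 2 therefore applies to each visit, conditionally on the history at its start. This proves (c). ∎

Our examples use deterministic bandits $B(s,u)$, where $0\le u\le s$. Such a bandit starts in state 0 and moves to the absorbing state 1 when played. It has a constant set-up cost $S>u/\varepsilon$ and rewards $R(0)=S+s$ and $R(1)=u$. Its first visit nets $s,u,u,\dots$, and every later visit makes a loss.

**Theorem 2.** (Guarantees of scaled rules.) *For $0<\kappa\le1$,*

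$$\Gamma_1(I_\kappa)=\min\Big\{\varepsilon+\beta\kappa,\ \frac{1-\beta^2}{1-\beta^2+\beta^2\kappa}\Big\}.\tag{3}$$

*In particular, with one server Whittle's rule has guarantee exactly $1-\beta^2$.*

*Proof.* Write $\rho$ for the right-hand side of (3), drop the server subscript, and suppose that $V^{\rm opt}>0$. By (2) some initial index is positive, so a visit begins at time 0. Let $T\le\infty$ be its length and put $s=\theta_0/\kappa$. The indices of the other bandits do not change during this visit. Hence

$$v_0\ge s,\qquad v_t\ge\kappa s\quad(0<t<T),\qquad v_T=s\quad\text{if }T<\infty.\tag{4}$$

Let $\mu_t$ be the maximum of 0 and those $c_{i,n}$ which the heuristic has not collected before time $t$. This sequence is nonincreasing, and at most $t$ charges exceed $\mu_t$. For $\lambda\ge0$, the number of charges exceeding $\lambda$ is therefore at most $|\{t:\mu_t>\lambda\}|$. A single server collects these charges at distinct times, so

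$$\sum_{i,n}\beta^{t_{i,n}}1(c_{i,n}>\lambda)\le\sum_t\beta^t1(\mu_t>\lambda).$$

Integrating over $\lambda\ge0$ and using (2), we find that

$$V^{\rm opt}\le\mathrm E\sum_t\beta^t\mu_t.\tag{5}$$

For $t<T$ we have $\mu_t=\max(v_t,s)$. For $t\ge T$ we claim that

$$\mu_t\le s\qquad\text{and}\qquad\mu_t\le\max(\kappa s,\ v_t/\kappa).\tag{6}$$

Indeed, once a bandit has been left, its remaining charges are at most $\theta_0=\kappa s$. All bandits but the first to be visited have initial charge at most $s$, which gives the first inequality. A bandit still unvisited at time $t$ has charges at most $\theta_t/\kappa\le v_t/\kappa$, and one on its first visit has current charge $v_t$. This gives the second.

Put $\gamma=\max(\rho\kappa,\rho-\kappa)$. From (4) and (6),

$$
v_t-\rho\mu_t\ge
\begin{cases}
(1-\rho)s,&t=0\text{ or }t=T,\\
(\kappa-\rho)s,&0<t<T,\\
-\gamma s,&t>T.
\end{cases}
$$

For the last line, note that either $\mu_t\le\kappa s$ or $v_t\ge\kappa\mu_t$. It follows that $\sum_t\beta^t(v_t-\rho\mu_t)$ is at least $s$ times

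$$(1-\rho)(1+\beta^T)-(\rho-\kappa)\frac{\beta-\beta^T}{\varepsilon}-\gamma\frac{\beta^{T+1}}{\varepsilon}.\tag{7}$$

Expression (7) is affine in $\beta^T\in[0,\beta]$, so we check the endpoints. At $\beta^T=0$ it is nonnegative because $\rho\le\varepsilon+\beta\kappa$. At $\beta^T=\beta$ we need $(1-\rho)(1-\beta^2)\ge\gamma\beta^2$. If $\gamma=\rho\kappa$, this says that $\rho$ is at most the second term in (3). If $\gamma=\rho-\kappa$, it follows from the first endpoint. Lemma 3(c) and (5) now give $V^I\ge\rho V^{\rm opt}$.

For tightness, first take $B(1,\kappa)$ followed by $n$ copies of $B(1,0)$. The heuristic never leaves the first bandit and earns $(\varepsilon+\beta\kappa)/\varepsilon$, whereas $V^{\rm opt}\ge(1-\beta^n)/\varepsilon$. Next take $B(1,u)$, with $u<\kappa$, followed by $B(1,0)$. The heuristic earns $1+\beta$, whereas the opposite order earns $1+\beta+\beta^2u/\varepsilon$. Letting $n\to\infty$ and $u\uparrow\kappa$ gives the two terms in (3). ∎

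The two terms in (3) are equal when $\kappa=\kappa^*:=(\rho^*-\varepsilon)/\beta$, where $\rho^*\in(\varepsilon,1)$ is the positive root of

$$\beta\rho^2+\varepsilon\rho=1-\beta^2.\tag{8}$$

Their common value is $\rho^*$. Our main result is that no other index does better. The proof assumes no continuity, monotonicity or scale invariance of the competing rule.

**Theorem 3.** (The best index rule.) *Suppose that $\beta^3+\beta\ge1$. For every $M$ and every nonrandomised index rule $I$,*

$$\Gamma_M(I)\le\rho^*=\frac{\sqrt{(1-\beta)^2+4\beta(1-\beta^2)}-(1-\beta)}{2\beta}.$$

*This holds even on deterministic bandits with $|\Omega|=2$ and a common constant set-up cost. For $M=1$, the scaled rule $I_{\kappa^*}$ attains the bound on the whole of Model 2.*

*Proof.* The last assertion follows from Theorem 2. For the bound, Lemma 1 allows us to take $M=1$. Fix $\rho\in(\rho^*,1)$. Choose $z>1$ and positive integers $K$ and $n$ such that

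$$z\rho^*<\rho(1-\beta^n),\qquad z^{-K}+\beta^n<\rho(1-\beta^n).\tag{9}$$

With the common set-up cost $S=z^K/\varepsilon$, define

$$A_{-1}=B(1,0),\qquad A_k=B(z^k,\kappa^*z^k),\quad 0\le k\le K.$$

For $k\ge0$, an endless first visit to $A_k$ earns $\rho^*z^k/\varepsilon$. Let $J_k$ and $J_k'$ be the indices which $I$ gives to $A_k$ in states $(b,0)$ and $(a,1)$.

Suppose that $V^I\ge\rho V^{\rm opt}$ on every problem formed from at most $2n$ copies of these bandits. The one-bandit problems show that every $J_k\ge0$. We derive a contradiction in three steps.

*Step 1: if $k\ge0$ and $J_k\ge J_{k-1}$, then $J_k'<J_{k-1}$.* Otherwise, take $A_k$ followed by $n$ copies of $A_{k-1}$. The heuristic stays with $A_k$ for ever and earns $\rho^*z^k/\varepsilon$. Playing each copy once earns at least $z^{k-1}(1-\beta^n)/\varepsilon$. By (9), the ratio is below $\rho$.

*Step 2: $J_K\ge J_{-1}$.* Otherwise, take $n$ copies of each of $A_{-1}$ and $A_K$. The heuristic starts no copy of $A_K$ before time $n$, so it earns at most $(1+\beta^nz^K)/\varepsilon$. The optimum is at least $z^K(1-\beta^n)/\varepsilon$. By (9), the ratio is again below $\rho$.

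*Step 3.* Let $k\ge0$ be the least integer with $J_k\ge J_{-1}$. Then $J_{k-1}\le J_{-1}\le J_k$, and Step 1 gives

$$J_k'<J_{-1}\le J_k .$$

Take $A_k$ followed by $A_{-1}$, and write $s=z^k\ge1$. The heuristic plays $A_k$ at time 0 and $A_{-1}$ at time 1, after which nothing more can be gained. Hence $V^I\le s+\beta$. The opposite order gives $V^{\rm opt}\ge1+\beta\rho^*s/\varepsilon$. By (8),

$$\rho^*V^{\rm opt}-V^I\ge\rho^*+s(1+\beta-\rho^*)-s-\beta=(s-1)(\beta-\rho^*).$$

Substituting $\beta$ for $\rho$ in (8) shows that $\rho^*\le\beta$ exactly when $\beta^3+\beta\ge1$. Thus $V^I\le\rho^*V^{\rm opt}$, which is the required contradiction. ∎

### 4.1. Bayesian bandits

The large first reward of $B(s,u)$ can be replaced by a small chance of a valuable discovery. Call a bandit *two-point* if it pays the same unknown amount at every play and the prior for this amount has two atoms.

**Corollary 1.** *If $M=1$ and $\beta^3+\beta\ge1$, the best guarantee of a nonrandomised index rule on two-point bandits with a common constant set-up cost is also $\rho^*$.*

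*Proof.* Only the upper bound needs proof. Fix $\rho\in(\rho^*,1)$. The proof of Theorem 3 supplies a finite list of problems such that every rule has ratio below $\rho$ on one of them. In this list, replace each $B(s,u)$ by a bandit which pays $u$ with probability $1-p$ and $y$ with probability $p$, where

$$py/\varepsilon+(1-p)u=S+s .$$

A rule for the new bandits induces a rule for the old ones, by identifying 'unplayed' with state 0 and 'known to pay $u$' with state 1.

Modify the rewards so that a bandit of type $y$ pays $y/\varepsilon$ at its first play and nothing later. This decreases the value of no policy. It leaves the value unchanged for policies which never leave a bandit of type $y$. The modified expected rewards are $S+s$, $u$ and 0 in the three states, and so do not depend on $p$. With probability $1-O(p)$ no bandit has type $y$.

Hence the heuristic earns at most its value in the deterministic problem plus $O(p)$, uniformly over rules. Following the deterministic optimum until a bandit of type $y$ is found, and then staying with it, earns the deterministic optimal value up to $O(p)$. Let $p\to0$ and then $\rho\downarrow\rho^*$. ∎

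### 4.2. Several servers

Inequality (5) is special to one server. For general $M$ we compare the two policies play by play. Run a shaded rule and an optimal policy on the same paths. Let $e_i$ be the time at which the heuristic first leaves bandit $i$, and let $w_i\le\theta_{e_i}$ be its index at that time. The slot which it vacates at time $e_i$ is fresh.

Consider a charge $c=c_{i,n}$ collected by the optimal policy at time $t$. We assign it to the first of the following types that applies.

1. The heuristic collected $c$ by time $t$, during its first visit to $i$.
2. The first visit to $i$ occupies a slot $(k,t)$. Then $c\le v_{k,t}$.
3. The heuristic has not visited $i$ by time $t$. Then $h(c)\le\theta_t$.
4. We have $e_i\le t$. Then $c\le w_i$.

These types are exhaustive. The discounted sum of the charges of type 1 is at most $L$. At each time, the charges of types 2 and 3 can be matched to distinct servers, with those of type 2 matched to their own.

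**Theorem 4.** (Any number of servers.) *For every $M$ and $0<\kappa\le1$,*

$$\Gamma_M(I_\kappa)\ge\Big[1+\max\Big\{\frac1\kappa,\ 1+\frac{\beta\kappa}{1-\beta^2}\Big\}\Big]^{-1}.\tag{10}$$

*In particular, $\Gamma_M(I_{\kappa^*})\ge\kappa^*/(1+\kappa^*)$. As $\beta\to1$, uniformly in $M$,*

$$\Gamma_M(I_1)=2\varepsilon+O(\varepsilon^2),\qquad \sup_I\Gamma_M(I)=\sqrt{2\varepsilon}+O(\varepsilon),$$

*where the supremum is over nonrandomised rules.*

*Proof.* Write $L=L_0+L_1$, where $L_0$ is the contribution of the fresh slots. By the matching and Lemma 3(b), types 2 and 3 contribute at most

$$\sum_{k,t}\beta^t\max(v_{k,t},\theta_t/\kappa)\le L_0+L_1/\kappa .$$

List the finite leaving times as $e_{(1)}\le e_{(2)}\le\cdots$ and retain the first $M$, or all of them if there are fewer. The optimal policy plays at most $M$ distinct bandits at a time, and $\theta_t$ is nonincreasing. So type 4 contributes at most

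$$\sum_{j}\beta^{e_{(j)}}\theta_{e_{(j)}}/\varepsilon .$$

With the $j$th term associate the slot $(j,0)$ and the slot vacated at the $j$th departure. All these slots are fresh and distinct. By Lemma 3, the $j$th pair contributes at least $(1+\beta^{e_{(j)}})\theta_{e_{(j)}}/\kappa$ to $L_0$. Since $e_{(j)}\ge1$, type 4 contributes at most $\beta\kappa L_0/(1-\beta^2)$. Adding the four types and using (2) and Lemma 3(c) proves (10).

Equality of the two terms in (3) gives $\beta\rho^*\kappa^*=(1-\beta^2)(1-\kappa^*)$. Since $\kappa^*\le\rho^*$, the maximum in (10) equals $1/\kappa^*$ when $\kappa=\kappa^*$. Both $\rho^*$ and $\kappa^*$ are $\sqrt{2\varepsilon}+O(\varepsilon)$, so Theorem 3 gives the second asymptotic formula. The first follows from (10) and the bound $\Gamma_M(I_1)\le1-\beta^2$, which is given by Lemma 1 and the second example in the proof of Theorem 2. ∎

### 4.3. Randomised rules

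Put $H=1/\varepsilon$ and draw one uniform random variable $U$ on $[0,1)$. The *rounded rule* is shaded by the function $h$ which rounds each positive number down to the grid $\{H^{U+j}:j\in\mathbb Z\}$.

**Theorem 5.** (The value of randomisation.) *For every $M$ and $\beta$, the rounded rule has guarantee at least $\beta/(3\ln H)$, and no randomised index rule has guarantee above $12/\ln H$.*

*Proof.* For $w>0$ we have $\mathrm Eh(w)=w\int_0^1H^{-u}\,\mathrm du=\beta w/\ln H$. The optimal policy is independent of $U$, so (2) yields

$$\frac{\beta}{\ln H}V^{\rm opt}\le\mathrm E\sum_{i,n}\beta^{t_{i,n}}h(c_{i,n}^+).\tag{11}$$

Split the sum according to the types of Section 4.2. Type 1 contributes at most $L$. By the matching and Lemma 3(b), types 2 and 3 together contribute at most $L$.

For type 4, suppose that $w_i>0$ and let $v$ be the charge in the slot vacated by bandit $i$. Then $w_i\le\theta_{e_i}\le h(v)$. Whittle indices take countably many values, so almost surely $w_i$ is not a grid point. Therefore $h(w_i)\le h(v)/H\le\varepsilon v$. The type 4 terms of bandit $i$ thus total at most $\beta^{e_i}v$. Different bandits vacate different slots, so type 4 also contributes at most $L$. The right-hand side of (11) is at most $3V^I$, which proves the first assertion.

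For the second we may take $M=1$, by Lemma 1. Consider the bandit on $\mathbb N$ which starts at 0 and moves from $n$ to $n+1$, with constant set-up cost $S=H$ and

$$R(n)=\beta^{-n}\Big(\sqrt{1-\beta^{n+1}}-\sqrt{1-\beta^{n}}\Big)+S\,1(n=0).$$

A first visit of length $T$ nets $\sqrt{1-\beta^T}$, and no period nets more than 1. Take $N=4^k$ copies, where $k\ge0$ and $4^k\le H$.

The increments of $1-\beta^T$ are at most $1/N$. So some $T\le\infty$ has $y:=N(1-\beta^T)\in[1,2]$. Visiting each copy for this length of time gives

$$V^{\rm opt}\ge\sqrt N\,(1-\mathrm e^{-y})/\sqrt y\ge0.6\sqrt N .$$

Now fix a nonrandomised rule. It earns nothing if $I(b,0)<0$. Otherwise let $T\le\infty$ be the least $n\ge1$ with $I(a,n)<I(b,0)$, and put $d=1-\beta^T$. Note that $d$ does not depend on $N$. Since $S=H$, the total earned from the first return visit onwards is nonpositive. Before that return, every visit but the last has length $T$, and the last nets at most 1. Hence $V^I\le\sqrt d\,\min(N,1/d)+1$, and

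$$\frac{V^I}{V^{\rm opt}}\le\frac53\Big[\min\Big(2^k\sqrt d,\ \frac1{2^k\sqrt d}\Big)+2^{-k}\Big].$$

Summed over $k$, the minima total at most 3 and the terms $2^{-k}$ at most 2. The ratios therefore sum to at most $25/3$, and this remains true after averaging over rules. There are at least $\log_4H$ values of $k$. For one of them the ratio is at most $(25/3)/\log_4H<12/\ln H$. ∎

### 4.4. Numerical values

Table 1 evaluates the exact formulae of Theorems 2 and 3.

TABLE 1: Guarantees for Model 2 with one server.

| $\beta$ | Whittle's rule | Best nonrandomised rule | Scale $\kappa^*$ |
|---|---|---|---|
| 0.9 | 0.190 | 0.407 | 0.341 |
| 0.95 | 0.098 | 0.295 | 0.258 |
| 0.99 | 0.020 | 0.137 | 0.128 |
| 0.999 | 0.002 | 0.044 | 0.043 |

**Remark 1.** A. These figures do not conflict with GRK's experiments, in which a set-up costs at most a quarter of one period's reward. In our examples a set-up costs as much as the remaining value of a project.

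B. We have not found the exact best guarantee when $\beta^3+\beta<1$, or for fixed $\beta$ when $M>1$. The guarantees proved here do not cover switching times or losses. The upper bounds apply to any model which contains I–III as a special case.

## 5. Model 3: reward depletion and replenishment

Here the passive action earns nothing and sends a bandit to a state $*$, in which all bandits start. Activation in $*$ costs $D\ge0$ and starts a *run* of a Markov reward process from a fixed state. Two runs of a bandit are separated by at least one passive period. We take $M=1$.

For a run of length $\tau\ge1$, let $r(\tau)$ be its expected discounted reward net of $D$. Put

$$q(\tau)=\mathrm E\beta^\tau\le\beta,\qquad r_\lambda(\tau)=r(\tau)-\lambda\{1-q(\tau)\}/\varepsilon .$$

If each active period is charged $\lambda$, the optimal value of the bandit from $*$ is

$$\phi(\lambda)=\max\Big\{0,\ \sup_\tau\frac{r_\lambda(\tau)}{1-\beta q(\tau)}\Big\}.\tag{12}$$

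By Theorem 7 of GRK the bandit is indexable. In the problem with charge $\lambda$, activity is optimal where $W\ge\lambda$ and passivity where $W\le\lambda$. In particular, $W(*)=\varepsilon\sup_\tau r(\tau)/\{1-q(\tau)\}$.

Call a run a *$\lambda$-run* if, after its first period, it continues only where $W\ge\lambda$ and stops only where $W\le\lambda$. The optimality equations give two facts about such a run. If $\lambda\le W(*)$, then $r_\lambda=(1-\beta q)\phi(\lambda)$. If $\lambda\ge W(*)$, then the run maximises $r_\lambda$.

**Theorem 6.** (Guarantees under replenishment.) *In Model 3 with one server:*

(a) *Whittle's rule has guarantee exactly $1-\beta^2/(1-\beta)$;*

(b) *no nonrandomised index rule has guarantee above $1-\beta^2$, and this value is attained if $\beta^2+\beta\ge1$.*

*Proof.* We use two examples. Bandit $E$ nets 1 in the first period of a run and then stays in a state with reward 0. Bandit $F$ has a single state other than $*$, reward $z$ per period and $D=(z-\eta)/\varepsilon$, where $0<\eta<z$. Their Whittle indices in $*$ are 1 and $\eta$. For the problem $\{E,F\}$,

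$$\frac1{1-\beta^2}\le V^{\rm opt}\le\frac1{1-\beta^2}+\frac\eta\varepsilon .\tag{13}$$

(a) Suppose that $V^{\rm opt}>0$. Number the bandits in order of priority in state $*$. Put $w=W_1(*)>0$ and $\lambda=\max\{0,W_2(*)\}$, with $\lambda=0$ if there is only one bandit. Write $\phi=\phi_1(\lambda)$. Using bandit 1 alone gives the lower bound in

$$\phi\le V^{\rm opt}\le\lambda/\varepsilon+\phi,\tag{14}$$

and charging $\lambda$ for each active period gives the upper bound.

The heuristic alternates between a $\lambda$-run of bandit 1 and a $w$-run of bandit 2. The latter is replaced by one idle period if there is no second bandit with $W(*)\ge0$. Let $q$ and $p$ be the expected discount factors of these two phases.

The run of bandit 2 maximises $r_w$, and $\sup r_\lambda=0$ for that bandit. Its value of $r_w$ is therefore at least $-(w-\lambda)/\varepsilon$, and so

$$r_\lambda\ge-p(w-\lambda)/\varepsilon .$$

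This inequality is trivial for an idle period. Applying (12) to runs which approach the supremum defining $w$ gives $\phi\ge(w-\lambda)/(1-\beta^2)$. Thus $\Delta=V^I-\lambda/\varepsilon$ satisfies

$$\Delta\ge(1-\beta q)\phi-qp(1+\beta)\phi+qp\Delta .$$

Since $p,q\le\beta$,

$$\Delta\ge\Big\{1-\frac{\beta q(1+p)}{1-qp}\Big\}\phi\ge\Big(1-\frac{\beta^2}{\varepsilon}\Big)\phi .$$

The stated guarantee follows from the upper bound in (14) if $1-\beta^2/\varepsilon\ge0$, and from the lower bound otherwise.

For tightness take $\{E,F\}$ with $z<1$. After one play, $E$ has index at most 0 and $F$ has index at most $z$. The heuristic therefore alternates between them and earns $\{1+\beta(z-D)\}/(1-\beta^2)$. Let $z\uparrow1$ and $\eta\downarrow0$, and use (13).

(b) A rule with positive guarantee gives both $E$ and $F$ a nonnegative index in $*$. It therefore never idles on $\{E,F\}$. Its decision depends only on which bandit was last active, so there are three cases.

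- It never starts $F$, and earns 1.
- It starts $F$ by time 1 and never leaves it, earning at most $1+\eta/\varepsilon$.
- It starts $F$ by time 1 and every run of $F$ lasts one period. Each such run nets $(\eta-\beta z)/\varepsilon$, so the total is negative for large $z$.

Taking $z$ large and $\eta$ small, we see from (13) that the guarantee is at most $1-\beta^2$.

To attain this value, write $u=\phi(0)$. If $u=0$, give the bandit index $-1$ in all states. Otherwise put $I(*)=u/(1+u)$, and for $x\ne*$ put $I(x)=1$ if $W(x)>0$ and $I(x)=-1$ if not. Let $u_1\ge u_2$ be the two largest values of $u$, with $u_2=0$ if there is only one bandit.

The heuristic alternates complete 0-runs of the two leading bandits, idling for one period in place of the second if $u_2=0$. Every such run has nonnegative expected reward. Counting only the first two,

$$V^I\ge u_1(1-\beta q)+q\,u_2(1-\beta^2)\ge(1-\beta^2)(u_1+\beta u_2).$$

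The last step holds because $q\le\beta$ and the middle expression is nonincreasing in $q$ when $\beta\ge1-\beta^2$.

Finally, by (12), any run of a bandit has $r(\tau)\le u(1-\mathrm E\beta^{\tau+1})$. The right-hand side is the value of a payment $\varepsilon u$ in each period of the run and in the passive period which follows it. Under any policy, at most one bandit is paid at time 0, and at most two distinct bandits are paid at each later time. Hence

$$V^{\rm opt}\le\varepsilon u_1+\beta(u_1+u_2)=u_1+\beta u_2,$$

which completes the proof. ∎

**Remark 2.** At $\beta=0.9$ the two guarantees in Theorem 6 are $-7.1$ and $0.19$. In the worst case Whittle's heuristic repeatedly pays for a replenishment which only a long run would justify, and then pre-empts that run after one period.
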